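\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,natbib}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{proposition}{Proposition}[section]
\title{Contrasting Scoring Rules: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper scoring rules agree that the true distribution is the best forecast, but they can disagree about imperfect ones. For two forecasts with equal and opposite errors, Machete showed under a reflection hypothesis that the logarithmic rule chooses the forecast of higher entropy, the spherical rule chooses the one of lower entropy, and the Brier, quadratic and continuous ranked probability scores give a tie. We give a short proof of this theorem. One argument serves for both binary and density forecasts, and no derivative is computed.
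\end{abstract}

\section{Introduction}
A probabilistic forecast is usually judged by a scoring rule, which assigns it a loss once the outcome is known. The rule is {\em strictly proper} if the true distribution is the only minimiser of the expected loss \citep{gr}. Since real forecasts are seldom exactly right, anyone choosing among such rules needs to know which mistakes each of them treats leniently. We say that a rule {\em prefers} the forecast with the smaller expected loss.

\cite{bickel} compared the quadratic, spherical and logarithmic rules and found that their rankings can differ. \cite{machete} identified a systematic difference by considering two forecasts $f_\pm=p\pm\gamma$ on opposite sides of the true distribution $p$. The error $\gamma$ moves probability from the less likely of two outcomes to the more likely one; for densities, it does so within each pair $\{x,-x\}$. The main theorem of that paper says that $f_-$ has the higher entropy, that the logarithmic rule prefers $f_-$, that the spherical rule prefers $f_+$, and that the Brier score, the quadratic score and the Continuous Ranked Probability Score (CRPS) give a tie. Later, \cite{du} compared Gaussian forecasts with reciprocal variances, and \cite{brt} established asymmetries in scale and exponential families. These authors perturb a parameter instead of the density, so their comparisons are different ones. We know of no proof of Machete's theorem other than the original.

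That proof treats binary and density forecasts by separate calculations, using ordinary and functional derivatives. Here the preferences come from three elementary facts: a power series has positive coefficients, spreading two numbers apart increases a convex sum, and a median of a triangle leans towards the longer adjacent side. The same statements apply to densities without further calculation. The idea of pairing $x$ with $-x$ is Machete's, but no result of that paper is assumed.

Section~\ref{sec:cat} proves the three facts and settles the binary case (Machete's Propositions 2.1 and 2.6). Section~\ref{sec:dens} deduces the density case (Machete's Propositions 3.1, 3.2, 3.5 and 3.6).\footnote{Numbering and comparisons refer to the arXiv version dated May 24, 2012.} Section~\ref{sec:disc} compares the two proofs.

\section{Categorical Forecasts}
\label{sec:cat}
Let the outcome $J$ have distribution $\bs p$. We use the Euclidean inner product and norm, and write $h(\bs f)=-\sum_i f_i\log f_i$ for entropy, with $0\log0=0$ and $-\log 0=\infty$. The binary case of the theorem concerns
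\begin{equation}
\bs p=(p,q),\qquad \bs f_\pm=(p\pm\gamma,\;q\mp\gamma),\qquad 0<\gamma<q<p.
\label{eq:binary}
\end{equation}

\subsection{The Brier score}
With $m$ categories, the score of \cite{brier} is $BS(\bs f,j)=m^{-1}\sum_i(f_i-\mathbb I\{i=j\})^2$. If an indicator $I$ has mean $P$, the usual decomposition into bias and variance gives
\begin{equation}
\E[(P+c-I)^2]=c^2+P(1-P).
\label{eq:var}
\end{equation}
Summing over categories, we see that the expected score depends on $\bs f$ only through $\|\bs f-\bs p\|$. Thus $\bs f_+$ and $\bs f_-$ tie.

\subsection{The logarithmic scoring rule}
The rule of \cite{good} is $\LS(\bs f,j)=-\log f_j$. The next proposition does not require $p+q=1$, which is what allows us to reuse it for densities.

\begin{proposition}
\label{prop:pair}
Let $0\le\gamma\le q\le p$, and let $\phi:[0,\infty)\to\mathbb R$ be strictly convex. Then
\begin{align}
-p\log(p+\gamma)-q\log(q-\gamma)&\;\ge\;-p\log(p-\gamma)-q\log(q+\gamma),\label{eq:log}\\
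\phi(p+\gamma)+\phi(q-\gamma)&\;\ge\;\phi(p-\gamma)+\phi(q+\gamma).\label{eq:convex}
\end{align}
Both inequalities are strict if $\gamma>0$ and $p>q$.
\end{proposition}
\begin{proof}
If $\gamma=0$ or $p=q$, each inequality has identical sides, so assume otherwise. By the series $\log\frac{1+t}{1-t}=2(t+t^3/3+t^5/5+\cdots)$, the left side of~(\ref{eq:log}) minus the right side is
\begin{equation*}
q\log\frac{q+\gamma}{q-\gamma}-p\log\frac{p+\gamma}{p-\gamma}
=2\sum_{k\ge1}\frac{\gamma^{2k+1}}{2k+1}\left(\frac1{q^{2k}}-\frac1{p^{2k}}\right)>0,
\end{equation*}
the value being $+\infty$ if $\gamma=q$.

For~(\ref{eq:convex}), the numbers $p-\gamma$ and $q+\gamma$ lie strictly between $a=q-\gamma$ and $b=p+\gamma$, and their sum is $a+b$. They therefore equal $\lambda a+(1-\lambda)b$ and $(1-\lambda)a+\lambda b$ for some $\lambda\in(0,1)$. Apply strict convexity to each and add.
\end{proof}

Inequality~(\ref{eq:convex}) is the two-point case of the classical majorisation inequality \citep{hlp}. In the setting~(\ref{eq:binary}), the sides of~(\ref{eq:log}) are the expected logarithmic scores of $\bs f_+$ and $\bs f_-$. Taking also $\phi(u)=u\log u$ and $\phi(u)=u^2$ in~(\ref{eq:convex}), we obtain:

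\begin{proposition}
\label{prop:binary}
Under~(\ref{eq:binary}), the logarithmic rule strictly prefers $\bs f_-$. Moreover, $h(\bs f_+)<h(\bs f_-)$ and $\|\bs f_+\|>\|\bs f_-\|$.
\end{proposition}

\subsection{The spherical scoring rule}
The spherical rule \citep[see][]{friedman} is $S(\bs f,j)=-f_j/\|\bs f\|$, and its expectation is $-\langle\bs p,\bs f/\|\bs f\|\rangle$. The same formulae define and evaluate it for square integrable densities, with the $L^2$ inner product, so we treat both cases now.

\begin{proposition}
\label{prop:median}
Let $f_+\ne f_-$ be probability vectors or square integrable densities, and let the true distribution be $p=(f_++f_-)/2$. The spherical rule strictly prefers the forecast of larger norm, and gives a tie if the norms agree.
\end{proposition}
\begin{proof}
Put $e_\pm=f_\pm/\|f_\pm\|$. Since these are unit vectors and $2p=\|f_+\|e_++\|f_-\|e_-$, the expected score of $f_-$ minus that of $f_+$ is
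\begin{equation}
\langle p,\,e_+-e_-\rangle=\tfrac12\bigl(\|f_+\|-\|f_-\|\bigr)\bigl(1-\langle e_+,e_-\rangle\bigr).
\label{eq:median}
\end{equation}
The last factor equals $\frac12\|e_+-e_-\|^2$, which is positive because distinct probability distributions cannot be proportional.
\end{proof}

This is the classical fact about medians, applied to the triangle with vertices $0$, $f_+$ and $f_-$. Together with Proposition~\ref{prop:binary}, it shows that under~(\ref{eq:binary}) the spherical rule strictly prefers $\bs f_+$, the forecast of lower entropy. The binary case is complete.

\section{Density Forecasts}
\label{sec:dens}
Now let the outcome $X$ have density $p$ on the real line, and write $h(f)=-\int f\log f$. We compare $f_\pm=p\pm\gamma$, where $\gamma$ is measurable and
\begin{equation}
\gamma\text{ is odd},\qquad|\gamma|\le p,\qquad
\gamma(x)\ge0\ \text{ and }\ p(x)\ge p(-x)\ \text{ for }x<0.
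\label{eq:hyp}
\end{equation}
These are Machete's hypotheses, with equality allowed throughout. The first two ensure that $f_\pm$ are densities. For the quadratic and spherical rules we take $p\in L^2$, so that the scores are defined. Strictness will depend on the set
\begin{equation*}
A=\{x<0:\ \gamma(x)>0,\ p(x)>p(-x)\}.
\end{equation*}

\subsection{The quadratic scoring rule}
The score $QS(f,X)=\|f\|^2-2f(X)$ has expectation $\|f\|^2-2\langle f,p\rangle=\|f-p\|^2-\|p\|^2$. Errors of equal norm therefore tie, and in particular $f_+$ and $f_-$ do.

\subsection{The logarithmic scoring rule}
Here $\LS(f,X)=-\log f(X)$. An odd error only moves probability between $x$ and $-x$, so each such pair is a binary problem of the kind already solved.

\begin{proposition}
\label{prop:dens}
Under~(\ref{eq:hyp}), each of the inequalities
\begin{equation*}
\E[\LS(f_+,X)]\ge\E[\LS(f_-,X)],\qquad h(f_+)\le h(f_-),\qquad\|f_+\|\ge\|f_-\|
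\end{equation*}
holds whenever its sides are defined, infinite values being allowed. It is strict if its sides are finite and $A$ has positive measure.
\end{proposition}
\begin{proof}
For $x<0$ we have $0\le\gamma(x)=|\gamma(-x)|\le p(-x)\le p(x)$. We may thus apply Proposition~\ref{prop:pair} with $p(x),p(-x),\gamma(x)$ in place of $p,q,\gamma$. Since $f_\pm(-x)=p(-x)\mp\gamma(x)$, it gives
\begin{equation}
g_+(x)+g_+(-x)\ge g_-(x)+g_-(-x)
\label{eq:fold}
\end{equation}
for each of the choices $g_\pm=-p\log f_\pm$, $g_\pm=f_\pm\log f_\pm$ and $g_\pm=f_\pm^2$, with strict inequality on $A$. Integrate over $x<0$.
\end{proof}

Because~(\ref{eq:fold}) is pointwise, it also gives $\int(g_+-g_-)\ge0$ whenever this single integral exists. This covers the form $\int p\log(f_-/f_+)\ge0$ used by Machete, even when the separate expectations diverge.

\subsection{The spherical scoring rule}
\begin{proposition}
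Under~(\ref{eq:hyp}), with $p\in L^2$, we have $\E[S(f_+,X)]\le\E[S(f_-,X)]$. The inequality is strict if $A$ has positive measure.
\end{proposition}
\begin{proof}
There is nothing to prove if $\gamma=0$ almost everywhere. Otherwise, combine Proposition~\ref{prop:median} with the comparison of norms in Proposition~\ref{prop:dens}.
\end{proof}

\subsection{The Continuous Ranked Probability Score}
For a forecast with distribution function $F$, the score is $\mathrm{CRPS}(F,X)=\int(F(\tau)-\mathbb I\{X\le\tau\})^2\ud\tau$, an integral of Brier scores \citep{gr}. Let $P$ be the distribution function of $X$, and put $\Gamma=F-P$. Equation~(\ref{eq:var}) and Tonelli's theorem give
\begin{equation*}
\E[\mathrm{CRPS}(F,X)]=\|\Gamma\|^2+\int P(\tau)(1-P(\tau))\ud\tau.
\end{equation*}
Cumulative errors of equal norm therefore tie. Those of $f_+$ and $f_-$ differ only in sign, and the proof of the theorem is complete.

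\section{Discussion and Conclusions}
\label{sec:disc}
The preferences in the theorem rest on Propositions~\ref{prop:pair} and~\ref{prop:median} alone, and each ingredient replaces two of the original arguments. For the logarithmic rule, \cite{machete} differentiates in $\gamma$ in the binary case. For densities, the monotonicity of $u\log[(u+\gamma)/(u-\gamma)]$ in $u$ is proved by two rounds of differentiation, a split at $u=2\gamma$ and l'H\^opital's rule. The series displays that same monotonicity term by term and covers both cases. For entropy, convexity replaces a derivative in the binary case and a functional derivative in the density case. It also applies directly to errors of finite size, whereas the original determines the sign of the first variation only at $\gamma=0$. For the spherical rule, identity~(\ref{eq:median}) replaces both the differentiation and reintegration of a cosine and the expansion of a difference of squared scores. The ties follow from standard identities, which also appear in Machete's paper.

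That paper supplements the theorem with statements about errors of unequal size. They are not needed above, but integrating over pairs applies to them too. As in Machete's binary calculation, $p\log\frac{p}{p+t}+q\log\frac{q}{q-t}$ vanishes at $t=0$, and its derivative $(p+q)t/[(p+t)(q-t)]$ has the sign of $t$. Hence, for odd errors, the excess score $D(\gamma)=\int p\log[p/(p+\gamma)]$ is non-negative and grows when $|\gamma|$ grows pointwise with its signs fixed. If~(\ref{eq:hyp}) holds and $D(\gamma)<\infty$, then $0\le D(-\gamma)\le D(\gamma)$ by~(\ref{eq:log}), and $D(\lambda\gamma)$ is continuous in $\lambda\in[0,1]$ by dominated convergence. There is therefore a break-even error $\gamma^*=\lambda\gamma$ with $D(\gamma^*)=D(-\gamma)$.

The proof also shows how far the resulting advice on choosing a rule can be trusted. The spherical rule's preference for the larger norm holds for any pair of opposite errors and any number of categories. The logarithmic rule's preference for higher entropy depends on the pairing of outcomes. For example, take $\bs p=(6,4,4)/14$, $\bs f_+=(8,3,3)/14$ and $\bs f_-=(4,5,5)/14$. Then $h(\bs f_+)\approx0.98$ and $h(\bs f_-)\approx1.09$, yet the logarithmic rule prefers $\bs f_+$, by the margin $\frac17\log(648/625)$. A forecast user who adopts that rule in order to reward caution should thus consider what form the errors are likely to take.

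\end{document}
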